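\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\Sig}{\Sigma}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Mt}{\mathcal{M}}
\newcommand{\LM}{\mathcal{L}}
\newcommand{\ph}{\varphi}
\newcommand{\loc}{\operatorname{loc}}
\newcommand{\PSPACE}{\mathsf{PSPACE}}
\newcommand{\gR}{\mathrel{\mathsf{R}}}
\newcommand{\gL}{\mathrel{\mathsf{L}}}
\newcommand{\gJ}{\mathrel{\mathsf{J}}}
\newcommand{\gH}{\mathrel{\mathsf{H}}}
\newcommand{\past}{{\downarrow}}
\newcommand{\Sl}{\Sigma_{\mathrm{left}}}
\newcommand{\Sr}{\Sigma_{\mathrm{right}}}

\begin{document}

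\title{A communication trichotomy for decentralized state inference and fault diagnosis/prediction of discrete-event systems with acyclic architectures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A discrete-event system modeled by a finite-state automaton (FSA) is watched by several local observers. Each records the outputs in its own subalphabet, and there is no common clock. After at most $n$ outputs they run a deterministic protocol to compute the centralized state estimate, which is empty if the model cannot generate those outputs.

We determine the order of the number of bits needed for every FSA and every \emph{acyclic} architecture, that is, whenever the observers can be arranged in a tree in which those who see any given output are connected. Two observers always qualify. If the local records determine the estimate at all, the worst-case cost is $O(1)$, $\Theta(\log n)$, or $\Theta(n)$. It is bounded exactly when finite-state local observers and a memoryless fusion rule suffice. The same holds for the verdicts of fault diagnosis and prediction, and for every other map computed by a finite automaton. The cases are told apart by three patterns in a concurrent composition. This takes polynomial time for a deterministic machine and is $\PSPACE$-complete for an FSA.

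Acyclicity is necessary. On every other architecture, some FSA has an unbounded cost of order at most $\log\log n$, and both bounded cost and the existence of finite-state observers are undecidable. As a consequence, whether a regular language is a finite union of synchronous products of regular languages is decidable for two component alphabets and undecidable for three.
\end{abstract}

\section{Background}

\subsection{State inference}

The current state of a partially observed discrete-event system (DES) is inferred through its \emph{state estimate}, the set of states compatible with the outputs generated so far. Detectability asks whether this set eventually shrinks to one state \cite{Shu}. An observer who sees all outputs can maintain the estimate with finite memory.

Now let the outputs be spread over several locations. Each local observer knows the order of its own outputs, but not how they interleave with the others. A coordinator who wants the centralized estimate must obtain information from these observers. It may suffice that each runs a finite automaton and reports its state. It may also be necessary to send essentially the complete records. We ask what lies between these extremes, and whether the answer can be computed from the model.

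\subsection{Fault diagnosis/prediction}

A diagnoser reports whether a fault has certainly occurred \cite{Sampath}, and a predictor reports whether a fault has become unavoidable \cite{Genc}. Both verdicts are functions of a state estimate in which every state carries a fault flag. They are therefore computed by finite automata reading the outputs, and the same question applies to them.

\subsection{Literature review and an idea of measuring decentralization in bits}

Decentralized properties of DESs usually fix in advance how local information is combined. In co-diagnosability \cite{Debouk}, co-predictability \cite{Kumar}, and co-detectability \cite{Zhang}, some observer must reach the conclusion alone. Zhang \cite{Zhang}, whose paper is our starting point, verifies all three in $\PSPACE$ by finding transition patterns in a concurrent composition. Such a test does not say how much cooperation is needed when no observer succeeds alone.

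Less restrictive formulations tend to be undecidable. This holds for joint observability with two observers \cite{Tripakis04}, and for two binary decisions fused by exclusive-or \cite{Yin}. In these results the observers may rely on an arbitrary regular promise about the behavior of the plant, which they need not be able to check. There are also algorithms that fuse complete local records \cite{Hadjicostis}, and algorithms that select a minimal set of event occurrences to communicate \cite{Rudie}. They do not determine the growth of the optimal number of bits.

Our idea is to leave the protocol unrestricted and to ask for the centralized answer on \emph{every} output sequence, including the answer ``impossible''. This removes the unchecked promise. Remark~\ref{rem:total} describes a standard class of plants for which the requirement makes no difference.

The bounded case of this question has a history in concurrency theory. Finite-state observers with a fusion rule recognize exactly the finite unions of synchronous, or mixed, products of regular languages \cite{Duboc}. They are weaker than Zielonka's automata, which exchange states at every shared letter \cite{Zielonka}. Berstel, Boasson, and Latteux \cite{BBL} showed, for two alphabets, how to decide whether a regular language is a union of a \emph{given} number of products. They left open the case of an unspecified number. Tripakis \cite{Tripakis05} left open the existence of bounded-memory observers for trace-closed plants with overlapping alphabets. We know of no earlier solution to either question.

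The closest quantitative result is due to Tesson and Th\'erien \cite{TT}. When two players hold alternate positions of a word, with empty letters allowed, every regular language has deterministic complexity $O(1)$, $\Theta(\log n)$, or $\Theta(n)$. In our terms, this is the case of two observers whose letters are read in a fixed order in each round of a shared clock. We borrow from that work the use of finite semigroups and of reductions from standard two-party problems. The new difficulties are that shared outputs carry arbitrary data, and that three or more observers need not have any common notion of position.

For cyclic architectures we use Ramsey theory against multiparty protocols, an idea from \cite{CFL,CKK}. We also use the connection between separating relations and coloring graphs from \cite{BFM}.

\subsection{Contributions}

The results concern deterministic protocols, observers defined by subalphabets, and answers required on all output sequences. They are summarized in Table~\ref{tab}.
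\begin{enumerate}
\item On every acyclic architecture, every regular map that is determined by the local records has cost $O(1)$, $\Theta(\log n)$, or $\Theta(n)$. Bounded cost is always achieved by finite-state observers. Logarithmic cost is always achieved with a bounded number of messages (Theorem~\ref{thm:tri}).
\item The case can be determined in polynomial time from a deterministic machine, even when the number of observers is part of the input. For FSAs the problem is $\PSPACE$-complete (Theorem~\ref{thm:alg}).
\item On every cyclic architecture the trichotomy fails, and bounded cost and the existence of finite-state observers are undecidable (Theorem~\ref{thm:cyc}). Together these results answer the question of \cite{BBL}, and show that the problem of \cite{Tripakis05} is undecidable even when the plant generates all words (Corollary~\ref{cor:prod}).
\end{enumerate}

\begin{table}[h]
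\centering
\begin{tabular}{lcc}
\hline\hline
 & acyclic architectures & each cyclic architecture\\
\hline
growth of the cost & $O(1)$, $\Theta(\log n)$, or $\Theta(n)$ & other rates occur\\
is the cost bounded? & $\PSPACE$-complete & undecidable\\
do finite-state observers exist? & $\PSPACE$-complete & undecidable\\
\hline
\end{tabular}
\caption{Computing the state estimate of an FSA when the local records determine it. The $\PSPACE$ lower bounds hold already for two observers.}
\label{tab}
\end{table}

Section~\ref{sec:pre} introduces the model, Section~\ref{sec:main} contains the results and their proofs, and Section~\ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}

We write $\epsilon$ for the empty word and $[i,j]$ for an interval of integers. Constants in asymptotic notation may depend on the automaton and the alphabets.

\subsection{Finite automata}

A map $f$ from $\Sig^*$ to a finite set is \emph{regular} if it is computed by a \emph{machine}, that is, a complete deterministic finite automaton with a value attached to each state. In the minimal machine of $f$, all states are reachable and any two are distinguished by some continuation. Let $Q$ be its state set.

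Let $\ph(w)$ be the transformation $q\mapsto qw$ of $Q$, called the \emph{value} of $w$, and let $M=\ph(\Sig^*)$. We fix $\omega\ge1$ such that $s^\omega$ is idempotent for all $s\in M$. By minimality,
\begin{equation}\label{eq:ctx}
\ph(w)\text{ is determined by }f(\alpha w\beta)\text{ for finitely many fixed pairs of words }(\alpha,\beta).
\end{equation}

We recall Green's relations on a subsemigroup $E$ of $M$. Let $E^1$ be $E$ with an identity adjoined. Write $s\gR t$, $s\gL t$, or $s\gJ t$ if $sE^1=tE^1$, $E^1s=E^1t$, or $E^1sE^1=E^1tE^1$, respectively. Write $s\gH t$ if $s\gR t$ and $s\gL t$. Say that $t$ is \emph{strictly above} $s$ if $E^1sE^1\subsetneq E^1tE^1$. The following facts are standard \cite{Pin}.
\begin{enumerate}[(G1)]
\item If $st\gJ s$ then $st\gR s$. If $ts\gJ s$ then $ts\gL s$.
\item If $s\gH s'$ and $sr\gR s$, then $s'r\gH sr$. If $t\gH e$ and $e$ is idempotent, then $t^\omega=e$.
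\item If $E$ is nonempty, it has an idempotent $e$ with $(ete)^\omega=e$ for all $t\in E$. Any idempotent of its minimal ideal will do.
\end{enumerate}

\subsection{Finite-state automata and local observers}

Following \cite{Zhang}, an FSA is a tuple $\Scal=(X,T,X_0,\delta,\Sig,\ell)$ with states $X$, events $T$, initial states $X_0$, transitions $\delta\subseteq X\times T\times X$, and labeling $\ell:T\to\Sig\cup\{\epsilon\}$. Some events may be faulty. Let $\LM(\Scal)$ be the set of generated label sequences.

For $w\in\Sig^*$, consider the pairs $(x,b)$ such that some run from $X_0$ with label $w$ ends in $x$, where $b\in\{0,1\}$ records whether that run contains a fault. This set gives three maps.
\begin{itemize}
\item The \emph{state map} returns the set $\Mt(\Scal,w)$ of first components.
\item The \emph{diagnosis map} returns the set of second components.
\item The \emph{prediction map} returns ``impossible'' if there is no pair. Otherwise it reports whether there is a pair $(x,0)$ such that $x$ has an infinite fault-free continuation.
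\end{itemize}
All three are regular by the subset construction.

There are $L$ local observers with alphabets $\Sig_1,\dots,\Sig_L$ whose union is $\Sig$. The \emph{view} of observer $i$ is the projection $P_i(w)$, obtained by deleting the letters outside $\Sig_i$. This is the model of \cite{Zhang} in the case where the visibility of an event depends only on its label. Put $\loc(a)=\{i\mid a\in\Sig_i\}$.

Write $w\equiv w'$ if all views of $w$ and $w'$ agree. Equivalently, $w'$ arises from $w$ by swapping adjacent letters $a,b$ with $\loc(a)\cap\loc(b)=\emptyset$ \cite{Traces}. The occurrences of letters in $w$ carry a \emph{causal order}, generated by their orders in the views. The words equivalent to $w$ are the linearizations of this order. The \emph{cone} $\past c$ of an occurrence $c$ consists of $c$ and all occurrences below it.

\begin{definition}
A regular map $f$ is \emph{joint} if $w\equiv w'$ implies $f(w)=f(w')$. It is \emph{finite-state} if each observer has a deterministic finite automaton over its alphabet such that $f(w)$ is a function of the $L$ states reached on the views.
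\end{definition}

Jointness means that $qab=qba$ for all $q\in Q$ and all $a,b$ with disjoint locations. Then $\ph$ is also invariant under $\equiv$. Without jointness, no amount of communication can compute $f$.

\begin{definition}
In a \emph{protocol}, the observers write bits on a common board. The board determines who writes next and when to stop. Each bit depends on the board and on the writer's view. For joint $f$, the \emph{cost} $C_f(n)$ is the least worst-case number of bits in a protocol whose final board determines $f(w)$ for every $w\in\Sig^*$ with $|w|\le n$.
\end{definition}

Always $C_f(n)=O(n)$, and finite-state maps have bounded cost. No computability is required of a protocol.

\begin{remark}\label{rem:total}
Suppose that $\LM(\Scal)=\bigcap_iP_i^{-1}(P_i(\LM(\Scal)))$. This holds, for example, for a synchronous product of modules over the alphabets $\Sig_i$, with any complete deterministic monitor attached. Every impossible word is then noticed by some observer. Requiring correctness only on $\LM(\Scal)$ changes the cost of the three maps by at most $L$ bits, and does not affect the existence of finite-state observers.
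\end{remark}

\subsection{Concurrent composition}

Let $f$ be joint. A \emph{cut} divides the observers into a left and a right group. Let $\Sl$ and $\Sr$ be the unions of their alphabets. Letters in $\Gamma=\Sl\cap\Sr$ are \emph{shared}. The others are left-private or right-private, and these two kinds commute. The \emph{track} of a word is its projection to $\Gamma$.

A left word $x\in\Sl^*$ and a right word $y\in\Sr^*$ with the same track have a merge $[x,y]$, unique up to $\equiv$. The \emph{cost of the cut} is the cost of $f$ for two observers with alphabets $\Sl$ and $\Sr$. It is at most $C_f$, because each of the two can simulate its group.

A \emph{grid} consists of left words $x_0,x_1,x_2$ and right words $y_0,y_1,y_2$, all with the same track. Put $w_{ij}=[x_i,y_j]$.

\begin{definition}\label{def:pat}
A cut \emph{has} one of the following patterns if there are a grid and states of the minimal machine as described.
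\begin{enumerate}[(P1)]
\item $p\ne q$, each of $w_{00},w_{01},w_{10}$ fixes both $p$ and $q$, and $pw_{11}=q$.
\item $p\ne q$, each of $w_{00},w_{11}$ fixes both $p$ and $q$, and $pw_{01}=qw_{01}$.
\item $w_{00}$ fixes $p$, $w_{20}$ fixes $p'=pw_{10}$, and the states $q=pw_{11}$ and $q'=p'w_{21}$ are distinct and are both fixed by $w_{22}$.
\end{enumerate}
\end{definition}

The \emph{concurrent composition} for the cut has as states the $3\times3$ arrays with entries in $Q^2$. A shared letter advances all entries. A left-private letter advances one chosen row, and a right-private letter advances one chosen column. Paths spell exactly the grids. Hence each pattern is a reachability condition in a graph with $|Q|^{18}$ states.

\section{Main results}\label{sec:main}

An \emph{architecture} is a family of nonempty subsets of $[1,L]$. Alphabets \emph{conform} to it if every $\loc(a)$ belongs to the family. It is \emph{acyclic} if there is a tree on $[1,L]$ in which every member is connected, and \emph{cyclic} otherwise. This is the acyclicity of database schemes, and such a tree can be found in polynomial time \cite{BFMY}.

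\subsection{Acyclic architectures}

\subsubsection{Formulation}

Throughout this subsection we fix a tree in which every $\loc(a)$ is connected. Deleting an edge gives an \emph{edge cut}, with either side taken as the left. Both endpoints of the edge see all shared letters of that cut.

\begin{problem}[COST OF INFERENCE]\label{prob}
INSTANCE: Alphabets conforming to an acyclic architecture, and a regular map $f$, given by a machine or as one of the three maps of an FSA.

QUESTION: Is $f$ joint, and if so, how fast does $C_f$ grow?
\end{problem}

\begin{example}
Let $\Sig_1=\{a,c\}$ and $\Sig_2=\{b,c\}$, so that $c$ divides a word into rounds. Consider the grid with $x_1=ac$, $y_1=bc$, and all other words equal to $c$.

The parity of the total number of $a$'s and $b$'s is finite-state. Whether the first $a$ lies in an earlier round than the first $b$ can be found by comparing two round numbers, and the grid gives (P3). For the parity of the number of completed rounds containing both $a$ and $b$, the grid gives (P1).
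\end{example}

\subsubsection{Equivalent conditions}

\begin{theorem}\label{thm:tri}
Let $f$ be a joint regular map on an acyclic architecture. Exactly one of the following holds.
\begin{enumerate}[(i)]
\item Some edge cut has \textup{(P1)} or \textup{(P2)}, and $C_f(n)=\Theta(n)$.
\item No edge cut has \textup{(P1)} or \textup{(P2)}, some edge cut has \textup{(P3)}, and $C_f(n)=\Theta(\log n)$. A bounded number of messages of $O(\log n)$ bits suffices.
\item No edge cut has any of the patterns, and $f$ is finite-state.
\end{enumerate}
\end{theorem}

The theorem follows from Lemma~\ref{lem:low} and Propositions~\ref{prop:fin} and~\ref{prop:log}. We begin with the lower bounds.

\begin{lemma}\label{lem:low}
A cut with \textup{(P1)} or \textup{(P2)} has cost $\Omega(n)$. A cut with \textup{(P3)} has cost $\Omega(\log n)$.
\end{lemma}

\begin{proof}
By \eqref{eq:ctx} it suffices to consider protocols that compute $\ph$. Recall that if inputs $(x,y)$ and $(x',y')$ with the same track produce the same board, then so does $(x,y')$.

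For $\xi,\eta\in\{0,1\}^k$, give the two sides $x_{\xi_1}\cdots x_{\xi_k}$ and $y_{\eta_1}\cdots y_{\eta_k}$. The merge has length $O(k)$. Under (P1), it takes $p$ to $p$ if $\xi$ and $\eta$ have no common $1$, and to $q$ if they have exactly one. Telling these cases apart is the unique disjointness problem, which requires $\Omega(k)$ bits \cite{Razborov}.

Under (P2), every input $(\xi,\xi)$ fixes $p$ and $q$. Let $\xi\ne\eta$, named so that $\xi_t=0$ and $\eta_t=1$ at their first difference. Then $(\xi,\eta)$ sends $p$ and $q$ to the same state. So the $2^k$ inputs $(\xi,\xi)$ produce different boards.

Under (P3), use $x_0^ix_1x_2^{k-i}$ and $y_0^jy_1y_2^{k-j}$ for $i,j\in[0,k]$. The merge takes $p$ to $q$ if $i=j$, and to $q'$ if $i<j$. So the $k+1$ inputs with $i=j$ produce different boards.
\end{proof}

\paragraph{Bounded cost.}
Fix a cut. Two left words $x,x'$ with the same track are \emph{interchangeable} if $\ph[x,y]=\ph[x',y]$ for all right words $y$ with that track. This equivalence is preserved by concatenating left words on either side.

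Write a left word as $u_1c_1\cdots u_kc_ku_{k+1}$, with shared letters $c_t$ and private words $u_t$. Its \emph{code} is
\[
(\ph(u_1),c_1)\cdots(\ph(u_k),c_k)(\ph(u_{k+1}),\dashv).
\]
Codes of right words are defined likewise. A finite automaton reading two codes in parallel computes $\ph[x,y]$. Relations recognized in this way are closed under Boolean operations and quantification over codes with the same track. Hence interchangeability is such a relation, and the set of \emph{representatives}, the lexicographically least codes of the classes, is regular.

\begin{lemma}\label{lem:classes}
If a cut does not have \textup{(P3)}, the number of interchangeability classes with a given track is bounded independently of the track. In particular, the cut has bounded cost.
\end{lemma}

\begin{proof}
The second assertion follows from the first: the left side names its class, and the right side answers. Suppose that the number of classes is unbounded. We construct (P3).

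Take a deterministic automaton for the representatives whose state determines the last letter read, and erase the monoid components from its transitions. The number of accepting paths on $z\dashv$ is now the number of classes with track $z$. By \cite{WS}, an automaton with unboundedly many accepting paths per word has distinct useful states $\sigma,\sigma'$ and a word $v$ labeling paths $\sigma\to\sigma$, $\sigma\to\sigma'$, and $\sigma'\to\sigma'$. Here $v\in\Gamma^+$, since $\dashv$ cannot be repeated.

Realize these paths by left words $x_0,x_1,x_2$ with track $v$. After adding a fixed prefix and suffix, the words $x_0^ix_1x_2^{k-i}$, $i\in[0,k]$, give distinct representatives. So for each $k$ they are pairwise not interchangeable.

Put $\mu=|M|$ and $N=\mu!\,\omega$. Some right word $y$ gives different values when merged with
\[
x_0^{\mu}x_1x_2^{N+\mu}\qquad\text{and}\qquad x_0^{\mu+N}x_1x_2^{\mu}.
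\]
Cut $y$ into pieces with track $v$, numbered so that $x_1$ faces piece $0$ in the first merge and piece $N$ in the second. The merges have the same first $\mu$ pieces. Two of the $\mu+1$ prefixes formed from these pieces have equal values. The at most $\mu$ pieces between them can therefore be repeated without changing the value of either merge. The same argument with suffixes applies to the last $\mu$ pieces.

Repeating both groups without bound, and keeping pieces $0,\dots,N$ in place, gives a sequence $(y^t)_{t\in\mathbb Z}$ of right words. It has period $\mu!$ far to the left and far to the right. For $d\in\mathbb Z$, put $x_1$ opposite $y^{dN}$, put $x_0$ opposite all earlier pieces, and put $x_2$ opposite all later ones.

Call an interval $[jN,(j+1)N-1]$ of pieces a \emph{stretch}. Far to the left, a stretch has a fixed value $e$ if it faces only $x_0$, and a fixed value $e''$ if it faces only $x_2$. Far to the right, a stretch facing only $x_2$ has a fixed value $e'$. These three values are $\omega$-th powers, so they are idempotent. Consequently:
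\begin{itemize}
\item for large $k$, the window $[-kN,kN-1]$ has a value $g(d)=e\,g(d)\,e'$ independent of $k$;
\item $g(d)$ equals one element $g_*$ for all sufficiently negative $d$.
\end{itemize}
Moreover $g(0)\ne g(1)$, because the two pumped merges contain these windows and agree outside them. Choose $d\in\{0,1\}$ with $g(d)\ne g_*$.

For large $k$, let $X_1,Y_1$ be the left and right words in the window. Let $X_0,Y_0$ and $X_2,Y_2$ be those in the preceding and following windows of the same length. These form a grid. Its values $s_{ij}=\ph[X_i,Y_j]$ satisfy
\[
s_{00}=e,\quad s_{22}=e',\quad s_{20}=e'',\quad s_{10}e''=s_{10},\quad s_{11}=g(d),\quad s_{10}s_{21}=g(d-2k)=g_*.
\]
Take a state $p_0$ on which $g(d)$ and $g_*$ differ. Then (P3) holds with $p=p_0e$.
\end{proof}

\begin{proposition}\label{prop:fin}
If no edge cut has \textup{(P3)}, then $f$ is finite-state.
\end{proposition}

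\begin{proof}
We use induction on $L$, the case $L=1$ being clear. Cut off a leaf as the left side, and let $o$ be its neighbor. By Lemma~\ref{lem:classes}, every track has at most $k$ classes, for some $k$. Number them in the order of their representatives. By the closure properties noted above, the number of the class of the leaf's view is computed by a finite automaton.

For $j\le k$ and a right word $y$ with track $z$, put $f_j(y)=f[x_j(z),y]$, where $x_j(z)$ realizes the $j$-th representative. Use a dummy value if that representative does not exist. The same closure properties show that $f_j$ is regular. It is joint for the remaining observers, because $o$ sees $z$.

Consider an edge cut of the smaller tree. The side containing $o$ can insert the private letters of $x_j(z)$ into its word. The two sides can then run the protocol for the corresponding cut of $f$, whose cost is bounded by Lemma~\ref{lem:classes}. By Lemma~\ref{lem:low}, no edge cut of $f_j$ has (P3), so $f_j$ is finite-state by induction. The remaining observers run their automata for all $j\le k$, and the leaf's state selects the correct $j$.
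\end{proof}

\paragraph{Logarithmic cost.}
A \emph{square} for a cut is an array $s_{ij}=\ph[x_i,y_j]$, $i,j\in\{0,1\}$, where the four words have the same track. Constant arrays are squares. Squares are closed under entrywise products, under swapping the rows or the columns, and under copying one row or column over the other.

\begin{lemma}\label{lem:sq}
Suppose that a cut has neither \textup{(P1)} nor \textup{(P2)}. Let $e$ be idempotent, and let $(s_{ij})$ be a square with entries in $eMe$ and $s_{00}^\omega=s_{11}^\omega=e$. Then $s_{01}^\omega=s_{10}^\omega=e$. If $s_{00}=e$, then also $s_{11}=s_{10}s_{01}$.
\end{lemma}

\begin{proof}
If $s_{01}^\omega\ne e$, there is a state $p=pe$ with $q=ps_{01}^\omega\ne p$. The square $(s_{ij}^\omega)$ then gives (P2). Swapping both rows and columns gives the claim for $s_{10}$.

All entries thus lie in a group with identity $e$, and their inverses are positive powers. So $t_{ij}=s_{ij}s_{0j}^{-1}s_{i0}^{-1}$ is a square. If $s_{00}=e$, then $t_{00}=t_{01}=t_{10}=e$. If $t_{11}\ne e$, a state $p=pe$ with $pt_{11}\ne p$ gives (P1). Hence $t_{11}=e$, which is the stated identity.
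\end{proof}

Call a protocol \emph{short} if it uses $O(1)$ messages of $O(\log n)$ bits. An occurrence is named by an observer and a position in that observer's view.

\begin{lemma}\label{lem:cone}
Given the name of an occurrence $c$, a short protocol tells every observer which of its occurrences lie in $\past c$.
\end{lemma}

\begin{proof}
Root the tree at the observer that names $c$. Let $j$ be a child of $i$, and consider a causal chain from an occurrence seen by $j$ to $c$. Consecutive members have intersecting locations, and each location set is connected. So some member is seen by both $i$ and $j$.

Therefore the occurrences of $j$ in $\past c$ are those up to and including the last common occurrence of $i$ and $j$ in $\past c$. There are none if no such common occurrence exists. Working down from the root, each parent writes the number of these common occurrences for each child.
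\end{proof}

The induction below needs more than the value of a word. Call an occurrence in $w$ \emph{repeatable} if $w\equiv\alpha u\beta$, with the occurrence in $u$, and some word $v$ satisfies
\begin{equation}\label{eq:rep}
\ph(\alpha uv)=\ph(\alpha),\qquad \ph(vu\beta)=\ph(\beta).
\end{equation}
Otherwise call it \emph{essential}. If $w\equiv\alpha'w'\beta'$, an occurrence of $w'$ that is essential in $w$ is also essential in $w'$. To \emph{process} a word means to write its value together with a list of $O(1)$ occurrences that includes all its essential ones.

\begin{proposition}\label{prop:log}
If no edge cut has \textup{(P1)} or \textup{(P2)}, a short protocol processes $w$.
\end{proposition}

\begin{proof}
We use induction on $L$, simultaneously for all alphabets and all joint regular maps.

For $L=1$ it suffices to bound the number of essential occurrences. Color a pair of essential positions $t<t'$ by the value of the factor from $t$ to $t'-1$. If there are too many, Ramsey's theorem gives four positions whose pairs have one color. They delimit three consecutive factors with the same idempotent value. The middle factor contains an essential occurrence and satisfies \eqref{eq:rep} with $v=\epsilon$, a contradiction.

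Let $L\ge2$. Fix an edge $\{o,o'\}$, with $o$ on the left.

\medskip\noindent\emph{Step 1: two smaller systems.}
The \emph{left system} consists of the left observers, with the alphabet of $o$ enlarged by $\Sr$. It is acyclic, and its edge cuts have the same alphabets as the corresponding original cuts. Words equivalent in the left system are equivalent in the original one. Thus the induction hypothesis applies to $f$ in the left system, and occurrences repeatable there are repeatable in the original system. The \emph{right system} is defined symmetrically. Everything said below about the left system also holds for it.

\medskip\noindent\emph{Step 2: locating a unique mark.}
Add two letters $\circ$ and $\bullet$, seen only by $o$, to the left system. Let $K$ be a regular language that is closed under equivalence in this system and has a short membership protocol. Suppose that in any word without $\bullet$, at most one $\circ$ can be changed to $\bullet$ to give a word of $K$. We claim that a short protocol finds this $\circ$ or reports that there is none.

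By Lemma~\ref{lem:low}, the characteristic map of $K$ has neither (P1) nor (P2), so the induction hypothesis applies to it. The desired occurrence is essential for this map. Otherwise take $\alpha,u,\beta,v$ as in \eqref{eq:rep}, and let $u'$ be $u$ with the occurrence changed. Then both $\alpha u'vu\beta$ and $\alpha uvu'\beta$ lie in $K$.

We will use only languages $K$ whose words contain exactly one $\bullet$. For these, $v$ contains no $\bullet$, and we have found two valid changes in the word $\alpha uvu\beta$, a contradiction. So it suffices to test the $O(1)$ listed occurrences.

\medskip\noindent\emph{Step 3: slices and hybrids.}
Let $c_1,\dots,c_k$ be the shared occurrences of $w$. The $t$-th \emph{slice} is $\past c_t\setminus\past c_{t-1}$, where $\past c_0=\emptyset$. It can be written $u_tv_tc_t$, with $u_t$ left-private and $v_t$ right-private. Thus
\[
w\equiv u_1v_1c_1\cdots u_kv_kc_k\,u_{k+1}v_{k+1}.
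\]
By Lemma~\ref{lem:cone}, the observers can restrict their views to any announced interval of slices. A single slice is processed by processing $u_t$ in the left system and $v_t$ in the right system, and listing $c_t$. The final factor $u_{k+1}v_{k+1}$ is treated in the same way.

A \emph{reference} for an interval of slices is a word $\prod_tu_t^0v_t^0c_t$ of the same form and with the same track. Both $o$ and $o'$ know the track. They can therefore choose the same reference by a fixed rule from the track and the board. Its private words can be taken of bounded length.

The \emph{left hybrid} is $\prod_tu_tv_t^0c_t$. The left system holds its views: observer $o$ inserts $v_t^0$ just before $c_t$, and the other views do not change. In this hybrid, the cone of $c_t$ is exactly the displayed prefix ending in $c_t$. Indeed, $o$ sees $v_t^0$, and each occurrence of $u_t$ is below $c_t$ through a chain of left letters. The \emph{right hybrid} $\prod_tv_tu_t^0c_t$ is held by the right system in the same way.

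The values of the reference, the left hybrid, the right hybrid, and the actual interval form a square, as $s_{00}$, $s_{10}$, $s_{01}$, and $s_{11}$, respectively.

\medskip\noindent\emph{Step 4: factoring the track.}
For $z\in\Gamma^+$, let $\Phi(z)\subseteq M$ be the set of values of words that have track $z$ and end in a shared letter. Then $\Phi(zz')=\Phi(z)\Phi(z')$.

Simon's factorization forest theorem \cite{Simon} gives a constant $h$ with the following property. Every $z\in\Gamma^+$ has a factorization tree of height at most $h$, with letters at the leaves, in which each inner node either has two children or has children with one common idempotent image under $\Phi$. Observers $o$ and $o'$ choose the same such tree for the track of $w$. Observer $o$ announces the boundaries and the type of each node that is visited.

We process nodes by induction on their height. Leaves are single slices, and a binary node needs two calls. It remains to handle a node whose children, called \emph{blocks}, have a common image $E=E^2$. We must do so with $O(1)$ short protocols and $O(1)$ calls on blocks.

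Every nonempty interval of blocks has its value in the semigroup $E$, and so do its hybrids. Conversely, every element of $E$ is the value of a reference for that interval. Green's relations below are those of $E$.

\medskip\noindent\emph{Step 5: finding where an $\mathsf R$-class is left.}
For $a\in E$ and a square $(s_{ij})$ with entries in $E$, we claim that
\begin{equation}\label{eq:rect}
as_{00}\gR a\ \text{ and }\ as_{11}\gR a\quad\Longrightarrow\quad as_{01}\gR a\ \text{ and }\ as_{10}\gR a.
\end{equation}
Choose $t_0,t_1\in E$ with $as_{ii}t_i=a$. If $as_{ii}=a$, one can take $t_i=s_{ii}$. Realizing $t_0$ and $t_1$ on the track of one block gives a square $(\tau_{ij})$ with entries in $E$ and $\tau_{ii}=t_i$.

Let $e$ be given by (G3) for the semigroup $\{t\in E\mid at=a\}$. Lemma~\ref{lem:sq} applies to the square $(es_{ij}\tau_{ij}e)$ and gives $(es_{01}\tau_{01}e)^\omega=e$. Multiplying on the left by $a=ae$ shows that $a\in as_{01}E$. The same holds for $s_{10}$, which proves \eqref{eq:rect}.

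Now let $a\in E$ and an interval of blocks with unknown values $m_1,\dots,m_r$ be given. We show that a short protocol finds the first $i$, if any, for which $am_1\cdots m_i$ is not $\mathsf R$-related to $a$.

If no $t\in E$ satisfies $at=a$, then $i=1$. Otherwise choose a reference in which every block has such a value $t$. Apply \eqref{eq:rect} to the square of each prefix, and to that square with its columns swapped. It follows that the actual prefix keeps $a$ in its $\mathsf R$-class if and only if both hybrid prefixes do. So $i$ is the smaller of the answers for the two hybrids.

To find the answer for the left hybrid, $o$ inserts a separator $\circ$ at every block boundary, including the two ends. Let $K$ consist of the words satisfying the following conditions, where $\ph$ ignores separators.
\begin{itemize}
\item The view of $o$ begins and ends with a separator, and exactly one separator is $\bullet$. Each factor between consecutive separators ends in a shared letter and has a track with image $E$.
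\item The occurrence of $\bullet$ is the first separator $c$ for which $a\,\ph(\past c)$ is not $\mathsf R$-related to $a$.
\end{itemize}
These conditions depend only on the labeled causal order. That order, and the value of a definable subword, are expressible in monadic second-order logic on words. Hence $K$ is regular by B\"uchi's theorem \cite{Buchi}.

Under the first condition, the difference of the cones of consecutive separators has its value in $E$. Once the $\mathsf R$-class is left, it is therefore never entered again. So the second condition can be checked at $\bullet$ and at the preceding separator alone. Lemma~\ref{lem:cone} and Step 1 give a short protocol for this check, and Step 2 finds the required separator.

The mirror argument finds the shortest suffix $m_i\cdots m_r$ that moves a given $b\in E$ out of its $\mathsf L$-class by multiplication on the left. It uses the left-right dual of \eqref{eq:rect}, which has the same proof. In $K$, it replaces $\past c$ by the cone of the final separator minus $\past c$, and ``first'' by ``last''.

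\medskip\noindent\emph{Step 6: processing an interval of blocks.}
Let $s$ be the unknown value of the interval. We give a procedure that makes $O(1)$ recursive calls, all on intervals whose values are strictly above $s$. Its recursion depth is then at most $|E|$.

Process the first block, and let $a$ be its value. Use Step 5 to find the next block at which the prefix value leaves the $\mathsf R$-class of $a$. If there is one, the prefix before it has a value strictly above $s$, by (G1). Process that prefix recursively, process the block, update $a$, and repeat. After at most $|E|$ repetitions, we have processed the shortest prefix whose value $a$ satisfies $a\gR s$. Symmetrically, process the shortest suffix whose value $b$ satisfies $b\gL s$.

If this prefix and suffix overlap, the blocks after the prefix form a proper suffix of the latter. If there are any such blocks, their value is strictly above $s$, by (G1) and minimality, and one more recursive call finishes the task. If the prefix and suffix are adjacent, then $s=ab$.

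Otherwise $s=amb$, where $m\in E$ is the value of the middle interval. Choose a reference for the middle whose value $m^0$ makes $s^0=am^0b$ satisfy $s^0\gR a$ and $s^0\gL b$. One exists, since $m$ has this property. As $a\in s^0E^1$ and $b\in E^1s^0$, there is $r\in E$ with $s^0rs^0=s^0$. Replacing $r$ by $rs^0r$, we also have $rs^0r=r$. Put $e=s^0r$. Then $e$ is idempotent, $ea=a$, and $brs^0=b$.

Let $(s_{ij})$ be the square of the middle interval, and put $t_{ij}=as_{ij}br$. This is a square in $eMe$ with $t_{00}=e$ and $t_{11}=sr$. Since $s\gH s^0$, (G2) gives $t_{11}^\omega=e$. Lemma~\ref{lem:sq} now yields
\[
s=t_{11}s^0=t_{10}t_{01}s^0=a\,s_{10}\,b\,r\,a\,s_{01}\,b .
\]
The two smaller systems compute $s_{10}$ and $s_{01}$, so $s$ is known.

Finally, every occurrence in the middle is repeatable. As above, there is $r'$ with $sr's=s$. The element $\nu=br'a$ satisfies $am\nu=sr'a=a$ and $\nu mb=br's=b$, which is \eqref{eq:rep}. The lists for the prefix and the suffix therefore contain all essential occurrences of the interval. This completes the treatment of the node, and the induction.
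\end{proof}

\subsubsection{Complexity analysis}

\begin{theorem}\label{thm:alg}
Problem~\ref{prob} is solvable in polynomial time for machines, and in $\PSPACE$ for the three maps of an FSA. For the state map and two observers, it is $\PSPACE$-hard to distinguish finite-state instances from instances of linear cost.
\end{theorem}

\begin{proof}
Minimize the machine and test jointness. By Theorem~\ref{thm:tri}, it remains to search the concurrent compositions of the $2(L-1)$ edge cuts for the three patterns. This takes polynomial time.

For an FSA, perform the same searches on the subset machine without constructing it, and replace equality of states by indistinguishability. A constant number of subsets is stored at a time. Reachability and indistinguishability can be tested in polynomial space, so Savitch's theorem gives the upper bound.

For hardness, let $\mathcal N$ be a nondeterministic automaton over $\Delta$ with all states accepting. Its universality problem is $\PSPACE$-complete \cite{KRS}. Let $\Sig_1=\Delta\cup\{\#,c,a\}$ and $\Sig_2=\Delta\cup\{\#,c,b\}$. Add to $\mathcal N$ an initial state $\star$ with loops on $\Delta$, and eight states $(\xi,\eta,\zeta)\in\{0,1\}^3$. The letter $\#$ leads from $\star$ to $(0,0,0)$, and from each state of $\mathcal N$ to all eight states. On these eight states, $a$ flips $\xi$, $b$ flips $\eta$, and $c$ adds $\xi\eta$ to $\zeta$ modulo $2$.

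Words outside $\Delta^*\cup\Delta^*\#\{a,b,c\}^*$ have empty estimate, and some observer notices this. Since $a$ and $b$ commute, the state map is joint. If $\mathcal N$ is universal, the estimate after $\#$ consists of all eight states, and $a,b,c$ permute them. The state map is then finite-state. Otherwise the estimates $p=\{(0,0,0)\}$ and $q=\{(0,0,1)\}$ are reachable. They give (P1) with $x_0=y_0=c$, $x_1=aca$, and $y_1=bcb$.
\end{proof}

\subsection{Cyclic architectures}

\subsubsection{Formulation}

The smallest cyclic architecture is $\{\{1,2\},\{2,3\},\{1,3\}\}$. The next theorem shows that acyclicity is the exact limit of both the trichotomy and its decision procedure.

\begin{theorem}\label{thm:cyc}
Fix a cyclic architecture. Consider complete deterministic FSAs with one initial state and identity labeling, over conforming alphabets, whose state map is joint.
\begin{enumerate}[(i)]
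\item No algorithm distinguishes those whose state map is finite-state from those whose state map has unbounded cost. In particular, both the existence of finite-state observers and bounded cost are undecidable.
\item For one such FSA, the cost of the state map is unbounded and is $O(\log\log n)$.
\end{enumerate}
\end{theorem}

\subsubsection{A coloring condition}

A relation $R\subseteq\Delta^*\times\Delta^*$ is \emph{rational} if it is recognized by a finite transducer. We regard an irreflexive relation as a graph. The following construction lets one observer check a promise in every round, while hiding from that observer which round matters.

\begin{lemma}\label{lem:embed}
Fix a cyclic architecture. From an irreflexive rational relation $R$, one can construct a joint regular map $f$ over conforming alphabets with the following properties.
\begin{enumerate}[(a)]
\item If $R$ has a proper coloring that uses at most $g(n)$ colors on words of length at most $n$, then $C_f(n)=O(1+\log g(n))$. If it has a proper coloring that is a regular map, then $f$ is finite-state.
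\item If $C_f$ is bounded, the finite subgraphs of $R$ have bounded chromatic number.
\end{enumerate}
\end{lemma}

\begin{proof}
An architecture is acyclic if and only if every pairwise intersecting subfamily has a common element and its intersection graph is chordal \cite{BFMY}. So our architecture has members $I_1,\dots,I_k$ of one of two kinds:
\begin{enumerate}[(1)]
\item $k\ge3$, their intersection is empty, and any $k-1$ of them have a common element;
\item $k\ge4$, and two of them intersect exactly when they are cyclically consecutive.
\end{enumerate}

\emph{Construction.}
Let $\Delta'$ be a disjoint copy of $\Delta$. A word over $\Delta\cup\Delta'$ represents the pair of its two projections. Listing the letters along transducer runs gives regular languages $K_0$ and $K_1$ that represent the identity relation and $R$, respectively. They are disjoint.

Give $\Delta\cup\{\#_1\}$ the location set $I_1$, and give $\Delta'\cup\{\#_2\}$ the location set $I_2$. For $j\in[3,k]$, add two letters $0_j,1_j$ with location set $I_j$. A \emph{round} is a word
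\[
b_3\cdots b_k\,u\,\#_1\#_2,\qquad b_j\in\{0_j,1_j\},\quad u\in K_0\cup K_1 .
\]
In case (1), the $k-2$ bits are independent \emph{keys}. In case (2), they must be equal, and they form a single key. A round is \emph{marked} if all its keys are $1$. In both cases:
\begin{itemize}
\item $I_1\cap I_2$ is nonempty, and each of its observers sees nothing of at least one key;
\item some observer in $I_1$, called Alice, and some observer in $I_2$, called Bob, can each tell which rounds are marked.
\end{itemize}
In case (1), take Alice in $\bigcap_{j\ne2}I_j$ and Bob in $\bigcap_{j\ne1}I_j$. In case (2), take Alice in $I_k\cap I_1$ and Bob in $I_2\cap I_3$.

Let $W$ be the set of sequences of rounds. Call $w$ \emph{valid} if $P_i(w)\in P_i(W)$ for all $i$. A valid word is equivalent to a word of $W$. Indeed, each $I_j$ contributes one bit or one delimiter per round, and these counts agree because the intersection graph is connected. The view of an observer in $I_1\cap I_2$ supplies the words $u$. The bits are read off in order; in case (2), observers in $I_j\cap I_{j+1}$ enforce their equality. The word of $W$ assembled from these data has the same views as $w$.

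Put $f(w)=\beta$ if $w$ is valid and its first marked round has $u\in K_\beta$. Put $f(w)=\bot$ in all other cases. This map is joint. It is also regular. At the $t$-th occurrence of $\#_1$, Alice's view so far tells whether round $t$ is marked. The view so far of an observer in $I_1\cap I_2$ tells whether its word lies in $K_1$. Both facts, and validity, are tracked by finite automata.

\emph{Proof of (a).}
Every observer reports whether its view lies in $P_i(W)$. Alice and Bob report the colors of their two words in the first marked round, or that there is no such round. The colors agree exactly when $u\in K_0$. If the coloring is regular, finite automata compute all these reports.

\emph{Proof of (b).}
Suppose that $C_f(n)\le c$ for all $n$. In a protocol with at most $c$ bits, the \emph{behavior} of an observer on a view lists the bit it would write on each board of length less than $c$. The tuple of all behaviors determines the answer, and it takes at most $D=2^{L2^c}$ values.

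We use the Hales--Jewett theorem \cite{HJ}: for every finite set $G$ there is $N$ such that every $D$-coloring of $G^N$ has a monochromatic line. A line fixes some coordinates and puts one variable element of $G$ in all the others, of which there is at least one.

Let $U\subset\Delta^*$ be finite. Let $G_0\subset K_0\cup K_1$ contain one word for each pair in $U\times U$ that is diagonal or belongs to $R$. Let $r$ be the number of keys. For $j\in[1,r]$, take $N_j$ from the theorem for $G_{j-1}$, and put
\[
G_j=(G_{j-1}\times\{0,1\})^{N_j}.
\]
An element of $G_r$ is a nested list, and it describes a word of $W$. Its entries from $G_0$ are the words $u$ of the successive rounds. The bit attached at level $j$ is the $j$-th key of all rounds nested under it. Fix a $c$-bit protocol for a length that covers all these words.

We define maps $\theta_j:G_j\to G_r$ downwards, starting with the identity $\theta_r$. Given $\theta_j$, color $(g_1,\dots,g_{N_j})\in G_{j-1}^{N_j}$ by the behaviors, on
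\[
\theta_j\bigl((g_1,0),\dots,(g_{N_j},0)\bigr),
\]
of the observers who see nothing of key $j$. Take a monochromatic line. Attach the bit $1$ to one of its variable coordinates, and $0$ to all other coordinates. This defines $\lambda_j:G_{j-1}\to G_j$, and we put $\theta_{j-1}=\theta_j\circ\lambda_j$.

The map $\theta_j$ only copies its argument among fixed entries and attaches later keys. Changing the bits at level $j$ therefore changes only key $j$. So the observers who see nothing of key $j$ have constant behavior on the image of $\theta_{j-1}$, and hence on the image of $\theta_0$.

In $\theta_0(u)$, all keys are independent of $u$, and each round carries either $u$ or a fixed word. Exactly one round is marked, and it carries $u$. If $u$ represents $(x,y)$, then:
\begin{itemize}
\item the behaviors of observers outside $I_2$ depend only on $x$;
\item the behaviors of observers in $I_2\setminus I_1$ depend only on $y$;
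\item the behaviors of observers in $I_1\cap I_2$ are constant.
\end{itemize}
Color $x\in U$ by the first of these tuples. If $(x,y)\in R$ and $x,y$ had the same color, the words obtained from $(x,y)$ and from $(y,y)$ would produce identical behaviors. But their $f$-values are $1$ and $0$. So this is a proper coloring of $U$ with at most $D$ colors.
\end{proof}

\subsubsection{Complexity analysis}

\begin{proof}[Proof of Theorem~\ref{thm:cyc}]
Given $f$ from Lemma~\ref{lem:embed}, let $\Scal$ be its minimal machine. The state after $w$ determines $f(w)$, and is determined by $f(wv)$ for finitely many fixed $v$. So the state map is joint, and it is finite-state exactly when $f$ is. Its cost lies between $C_f(n)$ and $O(C_f(n+O(1)))$. It remains to choose $R$.

(i) We use a standard encoding of computation histories. Take a deterministic Turing machine with initial configuration $C_0$ and successor function $\operatorname{next}$, which is undefined on halting configurations. Let $R$ consist of the pairs
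\[
x=c_0d_0\cdots c_md_m,\qquad y=c'_0d'_0\cdots c'_md'_m,
\]
where the $c_i,c'_i$ are configurations, the $d_i,d'_i\in\{\dagger,\ddagger\}$ are separators, and:
\begin{itemize}
\item $c'_0=C_0$, and $c'_{i+1}=\operatorname{next}(c_i)$ for $i<m$;
\item each word has exactly one $\ddagger$, and its index is smaller in $x$ than in $y$.
\end{itemize}
This relation is irreflexive. It is rational, since a transducer can write $c'_{i+1}$ while reading $c_i$.

Suppose that the machine does not halt. The $m+1$ placements of $\ddagger$ in its true history $C_0,\dots,C_m$ form a clique, for every $m$. By Lemma~\ref{lem:embed}(b), $C_f$ is unbounded.

Suppose that it halts with history $C_0,\dots,C_H$, and put $h=\sum_i(|C_i|+1)$. Color a word by its prefix of length $h+1$, or by itself if it is shorter. This coloring is regular. Assume that $(x,y)\in R$ and that $x,y$ have the same color. Since $x\ne y$, both are longer than $h$, and they agree on their first $h+1$ letters.

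We have $c'_0=C_0$. If $c'_0,\dots,c'_i$ equal $C_0,\dots,C_i$ with $i\le H$, they occupy at most $h$ letters together with their separators. Hence $c_i=C_i$ and $m>i$, so $c'_{i+1}=\operatorname{next}(C_i)$. At $i=H$ this is impossible. So the coloring is proper, and $f$ is finite-state by Lemma~\ref{lem:embed}(a).

(ii) Use the classical shift graph. Encode a pair of integers $0\le i<j$ as $0^i1^{j-i}$, and let
\[
R=\{(0^i1^{j-i},\,0^j1^{l-j})\mid i<j<l\}.
\]
This relation is rational and irreflexive. By Ramsey's theorem, its finite subgraphs have unbounded chromatic number, so $C_f$ is unbounded.

Color $(i,j)$ by the most significant binary position in which $i$ and $j$ differ, and give all other words one fixed color. If $i<j<l$, then $j$ has a $1$ at the position that colors $(i,j)$ and a $0$ at the position that colors $(j,l)$. So the coloring is proper. It uses $O(\log n)$ colors on words of length at most $n$, and hence $C_f(n)=O(\log\log n)$.
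\end{proof}

\begin{corollary}\label{cor:prod}
Given a deterministic finite automaton for $K\subseteq\Sig^*$ and alphabets $\Sig_1,\dots,\Sig_L$, ask whether $K$ is a finite union of languages $\bigcap_iP_i^{-1}(K_i)$ with $K_i\subseteq\Sig_i^*$ regular. This problem is solvable in polynomial time on acyclic architectures, and in particular for $L=2$. It is undecidable on every cyclic architecture, and in particular for $L=3$.
\end{corollary}

\begin{proof}
The language $K$ has this form exactly when its characteristic map is finite-state. Theorems~\ref{thm:tri} and~\ref{thm:alg} give the first assertion. A regular map is finite-state exactly when the characteristic maps of all its finitely many fibers are. So Theorem~\ref{thm:cyc} gives the second.
\end{proof}

\section{Conclusion}\label{sec:con}

For observers defined by subalphabets on an acyclic architecture, reproducing the centralized state estimate or fault verdict on all output sequences is either impossible or costs a bounded, logarithmic, or linear number of bits. A concurrent composition tells the cases apart. In particular, any deterministic protocol with $o(n)$ bits can be replaced by one with $O(\log n)$ bits, and any protocol with $o(\log n)$ bits can be replaced by finite-state observers. On every cyclic architecture the second replacement fails, and the existence of finite-state observers is undecidable.

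Two questions remain. We have not classified randomized protocols, for which the lower bound from (P2) can fail because equality has cheap randomized tests. We also do not know whether sublinear cost is decidable on cyclic architectures.

\begin{thebibliography}{99}\small

\bibitem{BFM} P. Barcel\'o, D. Figueira, R. Morvan. Separating automatic relations. MFCS 2023. arXiv:2305.08727.

\bibitem{BFMY} C. Beeri, R. Fagin, D. Maier, M. Yannakakis. On the desirability of acyclic database schemes. \emph{J. ACM} 30, 1983.

\bibitem{BBL} J. Berstel, L. Boasson, M. Latteux. Mixed languages. \emph{Theoret. Comput. Sci.} 332, 2005.

\bibitem{Buchi} J. R. B\"uchi. Weak second-order arithmetic and finite automata. \emph{Z. Math. Logik Grundlagen Math.} 6, 1960.

\bibitem{CFL} A. K. Chandra, M. L. Furst, R. J. Lipton. Multi-party protocols. STOC 1983.

\bibitem{CKK} A. Chattopadhyay, A. Krebs, M. Kouck\'y, M. Szegedy, P. Tesson, D. Th\'erien. Languages with bounded multiparty communication complexity. STACS 2007.

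\bibitem{Debouk} R. Debouk, S. Lafortune, D. Teneketzis. Coordinated decentralized protocols for failure diagnosis of discrete event systems. \emph{Discrete Event Dyn. Syst.} 10, 2000.

\bibitem{Traces} V. Diekert, G. Rozenberg (eds.). \emph{The Book of Traces}. World Scientific, 1995.

\bibitem{Duboc} C. Duboc. Mixed product and asynchronous automata. \emph{Theoret. Comput. Sci.} 48, 1986.

\bibitem{Genc} S. Genc, S. Lafortune. Predictability of event occurrences in partially-observed discrete-event systems. \emph{Automatica} 45, 2009.

\bibitem{Hadjicostis} C. N. Hadjicostis, C. Seatzu. Decentralized state estimation in discrete event systems under partially ordered observation sequences. WODES 2016.

\bibitem{HJ} A. W. Hales, R. I. Jewett. Regularity and positional games. \emph{Trans. Amer. Math. Soc.} 106, 1963.

\bibitem{KRS} J.-Y. Kao, N. Rampersad, J. Shallit. On NFAs where all states are final, initial, or both. \emph{Theoret. Comput. Sci.} 410, 2009.

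\bibitem{Kumar} R. Kumar, S. Takai. Decentralized prognosis of failures in discrete event systems. \emph{IEEE Trans. Automat. Control} 55, 2010.

\bibitem{Pin} J.-\'E. Pin. \emph{Varieties of Formal Languages}. Plenum, 1986.

\bibitem{Razborov} A. A. Razborov. On the distributional complexity of disjointness. \emph{Theoret. Comput. Sci.} 106, 1992.

\bibitem{Rudie} K. Rudie, S. Lafortune, F. Lin. Minimal communication in a distributed discrete-event system. \emph{IEEE Trans. Automat. Control} 48, 2003.

\bibitem{Sampath} M. Sampath, R. Sengupta, S. Lafortune, K. Sinnamohideen, D. Teneketzis. Diagnosability of discrete-event systems. \emph{IEEE Trans. Automat. Control} 40, 1995.

\bibitem{Shu} S. Shu, F. Lin, H. Ying. Detectability of discrete event systems. \emph{IEEE Trans. Automat. Control} 52, 2007.

\bibitem{Simon} I. Simon. Factorization forests of finite height. \emph{Theoret. Comput. Sci.} 72, 1990.

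\bibitem{TT} P. Tesson, D. Th\'erien. Complete classifications for the communication complexity of regular languages. \emph{Theory Comput. Syst.} 38, 2005.

\bibitem{Tripakis04} S. Tripakis. Undecidable problems of decentralized observation and control on regular languages. \emph{Inform. Process. Lett.} 90, 2004.

\bibitem{Tripakis05} S. Tripakis. Two-phase distributed observation problems. ACSD 2005.

\bibitem{WS} A. Weber, H. Seidl. On the degree of ambiguity of finite automata. \emph{Theoret. Comput. Sci.} 88, 1991.

\bibitem{Yin} X. Yin. Decentralized decision-making for finite-state systems over finite alphabets is undecidable. arXiv:2606.18126, 2026.

\bibitem{Zhang} K. Zhang. A unified method to decentralized state inference and fault diagnosis/prediction of discrete-event systems. arXiv:2001.04729, 2020.

\bibitem{Zielonka} W. Zielonka. Notes on finite asynchronous automata. \emph{RAIRO Inform. Th\'eor. Appl.} 21, 1987.

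\end{thebibliography}

\end{document}
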